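\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,left=30mm,top=32mm,right=30mm,bottom=33mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{exam}[equation]{Example}
\newenvironment{pf}{\noindent{\sc Proof}.\ }{\hspace*{\fill}$\diamondsuit$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\ti}{\tilde}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Optimal descent directions by compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mankau and Schuricht proved existence and uniqueness of the optimal descent
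direction of a Lipschitz continuous function on a set, in a reflexive Banach
space that is strictly convex together with its dual. We give a short proof of
their full theorem in which one intersection of nested sets yields both the
direction and its optimality. The argument needs no minimax theorem, no
separation theorem and no differentiability of the norm.
\end{abstract}

\section{Introduction}

A descent method for a nonsmooth function $f:X\to\R$ needs a direction along
which $f$ decreases throughout some set $A$, typically a ball around the current
iterate. For balls in $\R^n$, Goldstein \cite{Gold} obtained such a direction
from the shortest vector in the convex hull of the generalized gradients at the
points of $A$. Mankau \& Schuricht \cite{MS} carried this over to Banach spaces
by means of their gradient $\pa f(A)$. Their main result
\cite[Theorem~3.10]{MS} concerns reflexive $X$ with $X$ and $X^*$ strictly
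convex. It says that $\pa f(A)$ has exactly one element $\ti a$ of least norm and
that, if $\ti a\ne0$, the unit vector on which $\ti a$ is smallest is the only
optimal descent direction of $f$ on $A$. The algorithm in \cite{MS2} is built on
this fact.

The difficulty is that this unit vector is defined by $\ti a$ alone, but has to
work for every element of $\pa f(A)$. The proofs known to us obtain $\ti a$ by
compactness and then pass the difficulty to a further theorem. In \cite{MS} this
is the lopsided minimax theorem (cf.\ Aubin \& Ekeland
\cite[Theorem~6.2.7]{AE}). The classical theory of best approximation offers two
alternatives. One can separate $\pa f(A)$ from an open ball, as in Nirenberg's
minimum norm duality (cf.\ Luenberger \cite[Section~5.13]{Lue}), or one can
differentiate the dual norm by means of duality mappings (cf.\ Cioranescu
\cite{Cio}, Penot \& Ratsimahalo \cite{PR}).

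We show that no further theorem is needed. The compactness argument showing that
$\ti a$ attains its norm can carry a second functional along, and this already
settles the matter. The underlying idea, to move $\ti a$ along a segment and to
exploit uniqueness of the minimizing vector, is classical. It occurs in the proof
of the saddle point theorem in Ekeland \& Temam
\cite[Chapter~VI, Proposition~2.1]{ET}, which is the closest earlier argument
known to us, and it is akin to \v Smulian's lemma and to Kolmogorov's criterion
for best approximation. Our contribution is the reduction to a single nested
intersection. In Section~\ref{gg} we recall the definitions and the two
textbook facts that are used. Section~\ref{odd} contains the proof of the
theorem, a comparison with the earlier proofs, and a short quantitative proof of
the approximation result \cite[Corollary~3.16]{MS}. No result of \cite{MS} is
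assumed.

\medskip

{\it Notation:} Throughout, $X$ is a real Banach space with closed unit ball $B$,
and $\sk{a}{h}$ is the value of $a\in X^*$ at $h\in X$. A space is strictly
convex if its spheres contain no nondegenerate segment, i.e.\ if a convex set on
which the norm is constant has at most one point. The symbols $\pa f(y)$ and
$f^0(y;h)$ refer to the generalized gradient and the generalized directional
derivative of Clarke \cite{Cla}, and $\N=\{1,2,\dots\}$.

\section{Gradients on sets}\label{gg}

From now on $A\subset X$ is nonempty and $f:X\to\R$ has Lipschitz constant $L$ on
some neighborhood of $A$. As in \cite{MS}, the {\it gradient} $\pa f(A)$ is the
smallest weak$^*$-closed convex subset of $X^*$ containing $\pa f(y)$ for all
$y\in A$, and the {\it directional derivative} on $A$ is
\[
  f^0(A;h):=\sup_{y\in A}f^0(y;h)\qquad(h\in X)\,.
\]
The proof of the theorem relies on two facts, both of which are also used in
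\cite{MS}.
\begin{itemize}
\item[(F1)] For $y\in A$ the set $\pa f(y)$ is nonempty, its elements have norm
  at most $L$, and $f^0(y;h)=\max_{a\in\pa f(y)}\sk{a}{h}$ for all $h\in X$
  (cf.\ \cite[Proposition~2.1.2]{Cla}).
\item[(F2)] Closed balls in a dual space are weak$^*$-compact (Banach--Alaoglu).
  In particular, $B$ is weakly compact if $X$ is reflexive.
\end{itemize}
We first pass from points to sets (cf.\ \cite[Proposition~2.3]{MS}).

\begin{prop}[support function]\label{basic}
The convex set $\pa f(A)$ is nonempty and weak$^*$-compact, its elements have
norm at most $L$, and
\begin{equation}\label{supp}
  f^0(A;h)=\sup_{a\in\pa f(A)}\sk{a}{h}\quad\text{for all } h\in X\,.
\end{equation}
\end{prop}

\begin{pf}
A weak$^*$-closed convex set contains $\pa f(A)$ if and only if it contains
$\pa f(y)$ for all $y\in A$. By (F1), the ball $\{a\mid\norm a\le L\}$ does so,
and the set $\{a\mid\sk{a}{h}\le c\}$ does so exactly when $f^0(A;h)\le c$. This
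gives the bound and \eqref{supp}. Finally, $\pa f(A)$ is nonempty by (F1) and
weak$^*$-compact by (F2).
\end{pf}

\section{Optimal descent directions}\label{odd}

An {\it optimal descent direction} of $f$ on $A$ is a unit vector $\ti h$ that
minimizes $f^0(A;\cdot)$ on $B$ and has $f^0(A;\ti h)<0$. The following is
\cite[Theorem~3.10]{MS}, together with the optimal value.

\begin{theo}[existence and uniqueness]\label{main}
Suppose that $X$ is reflexive and that both $X$ and $X^*$ are strictly convex.
Then:
\begin{itemize}
\item[\rm(1)] The norm attains its minimum $m$ over $\pa f(A)$ at exactly one
  point $\ti a$.
\item[\rm(2)] If $0\notin\pa f(A)$, then exactly one $\ti h\in X$ satisfies
  \begin{equation}\label{char}
    \sk{\ti a}{\ti h}=-\norm{\ti a}\quad\text{and}\quad\norm{\ti h}=1\,.
  \end{equation}
  This $\ti h$ is the unique optimal descent direction of $f$ on $A$, and
  $f^0(A;\ti h)=-m$.
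\end{itemize}
\end{theo}

\begin{pf}
For (1), the norm is weak$^*$ lower semicontinuous and so has a minimum on the
weak$^*$-compact set $\pa f(A)$. The minimizers form a convex set of constant
norm, which is a single point because $X^*$ is strictly convex.

For (2) we have $m>0$ and
\[
  u(h):=\sk{\ti a}{h}+m\;\ge\; m\,(1-\norm h)\;\ge\;0
  \quad\text{for all } h\in B\,.
\]
Thus the zeros of $u$ in $B$ are precisely the solutions of \eqref{char}. They
form a convex set of unit vectors, so there is at most one because $X$ is
strictly convex.

Now fix any $a\in\pa f(A)$ and put $v(h):=\sk{a}{h}+m$. For $k\in\N$ the convex
combination $(a+k\ti a)/(k+1)$ lies in $\pa f(A)$ and hence has norm at least
$m$. By the definition of the dual norm this means
\[
  \inf_{h\in B}\big(v(h)+k\,u(h)\big)=(k+1)\,m-\norm{a+k\ti a}\le0\,.
\]
Therefore the weakly closed sets
\begin{equation}\label{nest}
  C_k:=\big\{h\in B\;\big|\;v(h)+k\,u(h)\le\tfrac1k\big\}
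\end{equation}
are nonempty, and $C_{k+1}\subset C_k$ since $u\ge0$ on $B$. By (F2) they have a
common point~$\ti h$. Letting $k\to\infty$ in \eqref{nest} we get first
$u(\ti h)=0$ and then $v(\ti h)\le0$.

By the first relation, $\ti h$ is the unique solution of \eqref{char}. In
particular it does not depend on $a$. So the second relation gives
$\sk{a}{\ti h}\le-m$ for {\it every} $a\in\pa f(A)$, with equality for $a=\ti a$.
Since $u>0$ on $B\setminus\{\ti h\}$, we conclude from \eqref{supp} that
\[
  f^0(A;\ti h)=-m<\sk{\ti a}{h}\le f^0(A;h)
  \quad\text{for all } h\in B\setminus\{\ti h\}\,.
\]
Hence $\ti h$ is the only minimizer of $f^0(A;\cdot)$ on $B$, and the minimum is
negative.
\end{pf}

\begin{rem}\label{dual}
Strict convexity of $X^*$ entered only through the uniqueness in (1). Without it,
(2) still holds for each element $\ti a$ of least norm, with the same proof.
\end{rem}

\begin{rem}[comparison with earlier proofs]
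For $a=\ti a$, intersecting the sets \eqref{nest} is just the usual proof that a
functional on a reflexive space attains its norm. Thus optimality of $\ti h$
costs no more than solvability of \eqref{char}.
\begin{itemize}
\item[(1)] The proof in \cite{MS} uses compactness once for $\ti a$ and once for
  $\ti h$, as we do. In addition it uses weak lower semicontinuity of
  $f^0(A;\cdot)$ and the minimax theorem. Both are dropped here, and no other
  result takes their place.
\item[(2)] The shortest earlier route known to us applies Eidelheit's separation
  theorem to $\pa f(A)$ and $\{a\mid\norm a<m\}$, and normalizes the separating
  functional in $X^{**}=X$ (cf.\ \cite[Sections~5.12 and~5.13]{Lue}). If that
  theorem is quoted, this route is no longer on the page than ours. But the
  existence of the separating functional is exactly the point at issue, and its
  proof goes through the Minkowski functional and a Hahn--Banach extension. The
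  paragraph containing \eqref{nest} replaces all of this. (The Hahn--Banach
  theorem still lies behind (F1), which every route needs in order to relate
  $f^0$ to $\pa f$.)
\item[(3)] The route through duality mappings must first solve \eqref{char} and
  then show that the norm of $X^*$ is G\^ateaux differentiable at $\ti a$.
  Similarly, the argument of \cite{ET} selects minimizers of the perturbed
  problems and proves their weak convergence. Here the weights $1$ and $k$ make
  the sets nested and the slack $\frac1k$ makes them nonempty, so no perturbed
  problem is solved and no convergence of vectors is proved.
\end{itemize}
\end{rem}

The data of \cite[Example~3.14\,(1)]{MS} show which step needs strict convexity
of~$X$.

\begin{exam}
Take $\R^2$ with the $1$-norm, $f(x_1,x_2)=x_1+|x_2|$ and $A=\{(1,0)\}$. Then
$\pa f(A)=\{1\}\times[-1,1]$ and $m=1$, and we may choose $\ti a=(1,1)$. The zeros
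of $u$ in $B$ fill the segment from $(-1,0)$ to $(0,-1)$. For $a=(1,\lambda)$ we
have $v(h)=(\lambda-1)h_2$ on this segment. So $\bigcap_k C_k$ is the whole
segment if $\lambda=1$, and it is $\{(-1,0)\}$ otherwise. A common point thus
exists for each $a$, but the one found for one $a$ need not work for another.
\end{exam}

We close with the approximation of $\ti h$. Let $X$ be uniformly convex, i.e.
\[
  \omega(\ep):=\inf\big\{1-\tfrac12\norm{g+h}\;\big|\;
  \norm g=\norm h=1,\ \norm{g-h}\ge\ep\big\}>0
  \quad\text{for } 0<\ep\le2\,.
\]
By compactness this includes all strictly convex spaces of finite dimension.
A uniformly convex Banach space is strictly convex and, by the Milman--Pettis
theorem, reflexive (cf.\ \cite[Theorem~II.2.9]{Cio}). The next statement contains
\cite[Corollary~3.16]{MS}. It makes the tolerance $\tau$ explicit and assumes
nothing about $X^*$.

\begin{cor}[approximation with explicit tolerance]
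Suppose that $X$ is uniformly convex and that $0\notin\pa f(A)$. For
$\delta\in\,]0,1[$ put
\[
  m:=\min_{a\in\pa f(A)}\norm a\,,\qquad
  \ep:=\frac{(1-\delta)\,m}{L}\,,\qquad
  \tau:=2m\,\omega(\ep)>0\,.
\]
If $a'\in\pa f(A)$ and $\norm{a'}\le m+\tau$, then there is exactly one unit
vector $h'$ with $\sk{a'}{h'}=-\norm{a'}$, and it satisfies
$f^0(A;h')<-\delta m$.
\end{cor}

\begin{pf}
We have $0<m\le L$ and hence $0<\ep<1$. By Remark~\ref{dual} we may use
Theorem~\ref{main}\,(2). Applied to the linear function $a'$, whose gradient is
$\{a'\}$, it gives existence and uniqueness of $h'$. Applied to $f$ it gives a
unit vector $\ti h$ with $f^0(A;\ti h)=-m$. Then $\sk{a'}{\ti h}\le-m$ by
\eqref{supp}, and so
\[
  \norm{a'}\,\norm{h'+\ti h}\ge-\sk{a'}{h'+\ti h}\ge\norm{a'}+m\,.
\]
It follows that
\[
  1-\tfrac12\norm{h'+\ti h}\le\frac12\Big(1-\frac{m}{\norm{a'}}\Big)
  \le\frac{\tau}{2(m+\tau)}<\omega(\ep)\,,
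\]
which forces $\norm{h'-\ti h}<\ep$. Proposition~\ref{basic} now yields
\[
  f^0(A;h')\le f^0(A;\ti h)+L\,\norm{h'-\ti h}<-m+L\ep=-\delta m\,,
\]
as claimed.
\end{pf}

\end{document}
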